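# Evaluating k-of-n Formulas Over a Sample: An O(k/log k) Approximation for Constant k

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to evaluate a $k$-of-$n$ formula at minimum average cost over a given sample, compared against the optimal adaptive strategy. For constant $k$, the best published approximation factor is $O(\log n)$. We obtain a factor of $O(k/\log k)$, independent of $n$ and of the sample size, in time that is polynomial for each constant $k\ge 2$. When $k$ is part of the input, we obtain a factor of $\varepsilon k+O_\varepsilon(1)$ in polynomial time, for every fixed $\varepsilon>0$. The algorithms are deterministic and allow arbitrary costs and sample weights. The second bound is tight in the following sense: unless FPT = W[1], no deterministic polynomial-time algorithm achieves a factor given by a computable function in $o(k)$.

## 1 Introduction

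Suppose that we must compute a known Boolean function on an unknown input, and that reading the $i$-th bit costs $c_i$. In *Sample-Based Boolean Function Evaluation* (Sample-BFE), introduced by Hellerstein, Kletenik and Lin [7], we are also given a sample of $m$ inputs. The task is to find a strategy that is correct on every input and has the least average cost on the sample. The bits can be arbitrarily correlated in the sample. A bit may therefore be worth reading only because it indicates which bits to read next.

For $k$-of-$n$ formulas, Hellerstein et al. proved two theorems. The first is a 56-approximation with respect to the best non-adaptive strategy, for unit costs. That problem is a case of generalized min-sum set cover, with one set per example. It is settled by the 4-approximation of Sheng, Xu and Zhang [12], which matches the hardness result of Feige, Lovász and Tetali [3].

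The second theorem is an $O(\log n)$-approximation with respect to the best *adaptive* strategy, for constant $k$ and arbitrary costs. Grammel, Hellerstein, Kletenik and Lin [6] extended it to $O(k\log n)$ for general $k$ and weighted samples. Their work, and that of Navidi, Kambadur and Nagarajan [11], also gives a factor of $O(\log nm)$. For $k=1$, the greedy algorithm is a 4-approximation [3, 8]. More recently, Ghuge, Moondra and Singh [5] obtained an adaptive $O(\log k)$-approximation for finding $k$ ones under a special family of distributions defined by graphs. For general distributions, their guarantees are with respect to non-adaptive strategies.

We improve the second theorem of [7]. A short greedy analysis already removes the dependence on $n$ and gives a factor of $5k$. Our main result goes below this linear bound. For constant $k\ge2$, it gives a polynomial-time $O(k/\log k)$-approximation. For unrestricted $k$, it gives a polynomial-time $(\varepsilon k+O_\varepsilon(1))$-approximation for each fixed $\varepsilon>0$. The constants are large, so the gain over $5k$ is asymptotic.

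The greedy analysis loses a factor of $k$ because it charges roughly the whole optimal cost for each 1 that is found. We show how to find $\Omega(\log r)$ ones for that cost, on average, whenever at least $r$ ones are still missing. To do so we round a lifted linear program, at a sampling rate that rises when a 1 is found and decays otherwise.

We also prove that, unless FPT = W[1], no computable factor in $o(k)$ can be achieved deterministically in polynomial time. The same holds if the running time may be multiplied by any computable function of $k$. So the exponent in the running time of an $O(k/\log k)$-approximation has to grow with $k$. Hellerstein et al. asked whether Sample-BFE for linear threshold formulas has a constant-factor approximation. Under the same assumption, our lower bound answers this in the negative for deterministic algorithms and the adaptive benchmark.

## 2 Definitions

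The $k$-of-$n$ formula on $x_1,\dots,x_n$ has value 1 exactly when at least $k$ variables are 1. *Testing* $x_i$ reveals its value and has a positive integer cost $c_i$. A *sample* is a list of $m$ assignments, called *examples*, with positive integer weights. Repetitions are allowed. Normalizing the weights gives a distribution $\mu$. An example is *positive* or *negative* according to the value of the formula on it.

A *strategy* is a decision tree that computes the formula on all of $\{0,1\}^n$. It can stop only after seeing $k$ ones or $n-k+1$ zeros. We write ADAPT for the minimum expected cost of a strategy under $\mu$. Our algorithms construct only the nodes reached by the examples they are given. An input that leaves these nodes has its remaining variables tested in index order.

By exchanging 0 and 1 if necessary, we assume $k\le n-k+1$. Thus $k$ may be replaced by $\min\{k,n-k+1\}$ in all our upper bounds.

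In the *$k$-search problem*, every example has at least $k$ ones, and we want a decision tree that finds $k$ ones at minimum expected cost. A *history* $h$ is a partial assignment recording the test outcomes so far. Conditioning on $h$ means restricting $\mu$ to the examples that agree with $h$. The bit length of the input is denoted by $L$.

## 3 Adaptive approximations for k-of-n formulas

**Theorem 1.** *Let $\lambda\ge1$ be an integer and let $r=16^\lambda$. Sample-BFE for $k$-of-$n$ formulas, with arbitrary costs and weights, has a deterministic algorithm that runs in time $n^{O(r^2)}L^{O(1)}$ and produces a strategy of expected cost at most*
$$\left(\frac{320\,k}{\lambda}+8r\right)\mathrm{ADAPT}.$$
*In particular, we can achieve*

*(a) a factor of $O(k/\log k)$ in time $n^{O(k)}L^{O(1)}$, for every $k\ge2$;*

*(b) a factor of $\varepsilon k+O_\varepsilon(1)$ in polynomial time, for every fixed $\varepsilon>0$, with $k$ part of the input.*

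Section 3.1 reduces the theorem to finding ones at a low cost per one. Section 3.2 gives a linear program for that task, and Section 3.3 rounds it.

### 3.1 Reduction to finding ones at a low price

We first separate the positive and negative examples. As in [7], we interleave two strategies, here using a cost-weighted round robin in the manner of Allen et al. [1].

**Lemma 1.** *An $\alpha$-approximation for $k'$-search for all $k'\le k$ yields, with polynomial overhead, a $\min\{\alpha+k,\,2\alpha+1\}$-approximation for Sample-BFE of $k$-of-$n$ formulas.*

*Proof.* Let $T(s)$ be the cost of an optimal strategy on example $s$. That strategy finds $k$ ones on each positive example. So applying the search algorithm to the positive examples gives a strategy $A_1$ whose weighted cost on them is at most $\alpha_1=\alpha$ times their weighted sum of $T$. We give two ways to obtain a strategy $A_0$ with a corresponding factor $\alpha_0$ on the negative examples.

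The first is to test in order of increasing cost. On a negative example $s$, the optimal strategy finds a set $Z$ of at least $n-k+1$ zeros. Strategy $A_0$ stops by the time it has tested all of $Z$. It tests at most $k-1$ other variables, each of cost at most $\max_{i\in Z}c_i\le T(s)$. This gives $\alpha_0=k$.

The second begins by testing the $n-k+1$ cheapest variables, which costs at most $T(s)$. Group the negative examples by the outcomes. Within a group, some number $k'\le k-1$ of further zeros is needed. The optimal strategy, with the known tests skipped, finds that many zeros at cost at most $T(s)$. Apply the search algorithm to each group with 0 and 1 exchanged. This gives $\alpha_0=1+\alpha$.

Now stamp each test of $A_b$ with the cumulative cost of $A_b$, including that test, divided by $\alpha_b$. Perform the tests of both strategies in stamp order until one strategy stops. If $A_b$ alone costs $C$ on an example, then no stamp above $C/\alpha_b$ is reached, so the total cost is at most $(\alpha_0+\alpha_1)C/\alpha_b$. Using $b=1$ on positive examples and $b=0$ on negative ones gives the factor $\alpha_0+\alpha_1$. □

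For the rest of Section 3, consider $k$-search. Fix an optimal search tree $\tau^*$, and let $T(s)$ now denote its cost on $s$. For a history $h$ of positive probability, define
$$\operatorname{med}(h)=\min\{B:\Pr[T\le B\mid h]\ge 1/2\}.$$

Our search trees work in *rounds*. A round that starts at history $h$, with $j$ ones missing, is a decision tree on the untested variables. It finds some number $N\le j$ of ones, and we require $\mathbb E[N\mid h]>0$. Its *price* is $\mathbb E[\text{cost}\mid h]/\mathbb E[N\mid h]$.

The next two lemmas adapt the pricing argument of Feige et al. [3], with a maximal inequality in place of their histogram.

**Lemma 2.** *Let $\beta_1\ge\dots\ge\beta_k\ge0$. Suppose that each round starting at a history $h$ with $j$ ones missing has price at most $\beta_j\operatorname{med}(h)$. Then the search has expected cost at most $2(\beta_1+\dots+\beta_k)\,\mathbb E[T]$.*

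*Proof.* Let $B^*$ be the maximum of $\operatorname{med}(h)$ over the histories at which rounds start on a random example. By the definition of price, the expected cost is at most
$$\mathbb E\Big[\sum_{\text{rounds}}\beta_j\operatorname{med}(h)\,N\Big]\le(\beta_1+\dots+\beta_k)\,\mathbb E[B^*].$$
Here we used $\beta_jN\le\beta_j+\beta_{j-1}+\dots+\beta_{j-N+1}$.

Fix $t\ge0$. Partition the event $B^*>t$ according to the first starting history $h$ with $\operatorname{med}(h)>t$. Each such history has $\Pr[T>t\mid h]>1/2$. Hence $\Pr[B^*>t]\le2\Pr[T>t]$. Integrating over $t$ gives $\mathbb E[B^*]\le2\,\mathbb E[T]$. □

**Lemma 3.** *At every history $h$ of positive probability with fewer than $k$ ones, some single test has price at most $2\operatorname{med}(h)$.*

*Proof.* Run $\tau^*$ on the input that agrees with $h$ and is 0 elsewhere. Let $S$ be the set of variables outside $h$ that it tests within cumulative cost $\operatorname{med}(h)$. An example that agrees with $h$ and is 0 on $S$ follows the same initial path, so it has $T>\operatorname{med}(h)$. Therefore $\sum_{i\in S}\Pr[x_i=1\mid h]\ge1/2$, while $\sum_{i\in S}c_i\le\operatorname{med}(h)$. The lemma follows by averaging. □

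Always choosing the single test of least price is thus a $4k$-approximation for $k$-search. Lemma 1 gives the following baseline.

**Corollary 1.** *Sample-BFE for $k$-of-$n$ formulas has a polynomial-time $5k$-approximation with respect to ADAPT.*

### 3.2 A linear program for finding r ones

The following lemma is the main step.

**Lemma 4.** *At every history $h$ of positive probability with at least $r=16^\lambda$ ones missing, a round of price at most $80\operatorname{med}(h)/\lambda$ can be computed deterministically in time $n^{O(r^2)}L^{O(1)}$.*

We prove it in this subsection and the next. Condition $\mu$ on $h$. Let $U$ be the set of untested variables, and let $O(s)\subseteq U$ be those that are 1 in example $s$. Note that $r\le n$.

Given a budget $B>0$, define the *length* of each test and the time horizon by
$$\ell_i=5r\lceil nc_i/B\rceil,\qquad H=10nr.$$
Then
$$\ell_i\ge5r\qquad\text{and}\qquad c_i\le 2B\ell_i/H. \tag{1}$$
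Also, every set of tests of total cost at most $B$ has total length at most $H$. We picture a decision tree as performing its tests one after another from slot 0, with test $i$ occupying $\ell_i$ consecutive slots.

A *statement* is a triple $e=(J,t,i)$ with $J\subseteq U$, $|J|<r$, $t\in\{0,\dots,H-1\}$ and $i\in U\setminus J$. It is true of a tree on $U$ if the tree is testing $x_i$ during slot $t$ when run on the input whose set of ones is exactly $J$.

A *schedule* for $s$ is a sequence $\pi=((i_1,I_1),\dots,(i_r,I_r))$. The $i_a$ are distinct elements of $O(s)$. Each $I_a$ consists of $\ell_{i_a}$ consecutive slots in $\{0,\dots,H-1\}$ and ends before $I_{a+1}$ begins. We say that $(s,\pi)$ *implies* $(J,t,i)$ if $J\subseteq O(s)$ and, for the first index $a$ with $i_a\notin J$, we have $i=i_a$ and $t\in I_a$.

Our linear program is a lift in the style of Sherali and Adams [13]. For every list $\sigma$ of at most $r$ statements, it has a variable $y_\sigma\ge0$. It also has a variable $z_\sigma^{s,\pi}\ge0$ for every such list, every example $s$ and every schedule $\pi$ for $s$. Write $\sigma e$ for $\sigma$ with $e$ appended. The constraints are

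$$y_\emptyset=1,\qquad \sum_{i\in U\setminus J}y_{\sigma(J,t,i)}\le y_\sigma\qquad\text{for all }J,\ t\text{ and }|\sigma|<r, \tag{2}$$

$$\sum_\pi z_\sigma^{s,\pi}\le y_\sigma\qquad\text{for all }s\text{ and }\sigma, \tag{3}$$

$$z_{\sigma e}^{s,\pi}=z_\sigma^{s,\pi}\qquad\text{whenever }(s,\pi)\text{ implies }e\text{ and }|\sigma|<r, \tag{4}$$

$$\sum_s\mu(s)\sum_\pi z_\emptyset^{s,\pi}\ge\frac12. \tag{5}$$

There are $n^{O(r)}$ statements and $n^{O(r)}$ schedules per example. The program therefore has $m\,n^{O(r^2)}$ variables and constraints.

**Claim 1.** *The program is feasible if $B\ge\operatorname{med}(h)$.*

*Proof.* Let $\tau$ be the tree on $U$ obtained from $\tau^*$ by substituting the values in $h$. Set $y_\sigma=1$ if every statement in $\sigma$ is true of $\tau$, and $y_\sigma=0$ otherwise.

If $T(s)\le B$, then $\tau$ finds at least $r$ ones of $s$ within $H$ slots. Let $\pi(s)$ record the first $r$ of them and their slots, and set $z_\sigma^{s,\pi(s)}=y_\sigma$. Set all other $z$ variables to 0. Constraints (2), (3) and (5) are immediate.

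For (4), suppose that $(s,\pi(s))$ implies $e=(J,t,i_a)$. Every 1 that $\tau$ sees on $s$ before testing $i_a$ is in $J$. Every 0 that it sees is outside $J$, since $J\subseteq O(s)$. Thus $\tau$ follows the same path up to that test on the input whose set of ones is $J$. So $e$ is true of $\tau$, and $y_{\sigma e}=y_\sigma$. □

### 3.3 Rounding at a variable sampling rate

Fix any $B$ for which the program is feasible, and a solution $(y,z)$. The following randomized procedure maintains the set $J$ of ones found, a list $\sigma$, and a *rate* $b$. Initially $J$ and $\sigma$ are empty and $b=4\sqrt r$. Let $\eta=\lambda/H$.

For $t=0,\dots,H-1$, as long as $|J|<r$, do the following.

1. Draw at most one variable, choosing $i\in U\setminus J$ with probability
$$p_i=\frac{b}{\ell_i}\cdot\frac{y_{\sigma(J,t,i)}}{y_\sigma}.$$
Test it, unless its value is already known. Call the slot a *success* if a variable is drawn and its value is 1.
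2. On a success, append $(J,t,i)$ to $\sigma$ with probability $1/b$. Then add $i$ to $J$, whether or not the statement was appended.
3. Replace $b$ by $(1-\eta)b+4$ on a success, and by $(1-\eta)b$ otherwise.

Informally, the procedure samples tests $b$ times as fast as the fractional solution performs them. Raising $b$ after a success makes it less likely that later successes cause it to condition on a misleading statement. The decay of $b$ lets us charge the cost to the ones found.

Let $J_t,\sigma_t,b_t$ be the values after $t$ slots. Let $\theta\le H$ be the number of slots executed, and let $N=|J_\theta|$. Since $\eta\le1/2$, we have $(1-\eta)^H\ge4^{-\lambda}=1/\sqrt r$. Hence, for $t\le\theta$,
$$4\le b_0(1-\eta)^t\le b_t\le4\sqrt r+4r\le5r. \tag{6}$$
By (1), (2) and (6), $\sum_ip_i\le1$. A statement $e$ can be appended only if $y_{\sigma e}>0$, and $|\sigma|\le|J|$ always holds. So the procedure is well defined.

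**Claim 2.** $\Pr[N=r]\ge1/(4\sqrt r)$, *where the probability is over the example and the random choices.*

*Proof.* Let $R_t$ be the product of $(1-1/b_u)^{-1}$ over the successful slots $u<t$. For $b\ge4$ we have $(1-1/b)^{-2}\le1+4/b$. In a successful slot, $b_{u+1}/b_u\ge(1-\eta)(1+4/b_u)$, and in any other slot this ratio is $1-\eta$. By (6),
$$R_t^2\le\frac{b_t}{b_0(1-\eta)^t}\le\frac{5r}{4},\qquad\text{so}\qquad R_t\le2\sqrt r. \tag{7}$$

Fix an example $s$ and a schedule $\pi$ for $s$, and run the procedure on $s$. For $J\subseteq O(s)$, let $a$ be the first index with $i_a\notin J$. Define $g(J,t)$ to be the fraction of the slots of $I_a$ that are numbered $t$ or higher. If no such $a$ exists, put $g(J,t)=1$. Since the intervals are disjoint and in order, $g$ is nondecreasing in $J$. Also $g(\emptyset,0)=1$, and $g(J,H)=0$ whenever $|J|<r$.

We show that
$$X_t^\pi=R_t\cdot\frac{z_{\sigma_t}^{s,\pi}}{y_{\sigma_t}}\cdot g(J_t,t)$$
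is a submartingale up to time $\theta$. Condition on the first $t$ slots, with $t<\theta$. Drop the subscript $t$ and write $\zeta=z_\sigma^{s,\pi}/y_\sigma$. Since $X^\pi_{t+1}\ge0$, we may assume $\zeta>0$.

Let $P$ be the probability of a success in slot $t$. With probability $1-P$, none of $R,\sigma,J$ changes. With probability $P(1-1/b)$, there is a success and nothing is appended. In that case $R$ is divided by $1-1/b$ and $J$ grows. Together, these outcomes contribute at least
$$R\,\zeta\,g(J,t+1) \tag{8}$$
to the expectation of $X_{t+1}^\pi$.

Let $a$ be the first index with $i_a\notin J$. If $t\notin I_a$, then $g(J,t+1)=g(J,t)$, and (8) equals $X_t^\pi$.

If $t\in I_a$, then (8) falls short of $X_t^\pi$ by $R\zeta/\ell_{i_a}$. In this case $(s,\pi)$ implies $e=(J,t,i_a)$, so (3) and (4) give $y_{\sigma e}\ge z_{\sigma e}^{s,\pi}=z_\sigma^{s,\pi}>0$. The procedure draws $i_a$ and appends $e$ with probability $p_{i_a}/b$. We then have $g(J\cup\{i_a\},t+1)=1$, since all later intervals begin after slot $t$. This outcome was not counted in (8), and it contributes at least
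$$\frac{y_{\sigma e}}{\ell_{i_a}y_\sigma}\cdot R\cdot\frac{z_{\sigma e}^{s,\pi}}{y_{\sigma e}}=\frac{R\zeta}{\ell_{i_a}}.$$
All remaining outcomes contribute nonnegative amounts. This proves the submartingale property.

As $\theta$ is bounded, $z_\emptyset^{s,\pi}=X_0^\pi\le\mathbb E[X_\theta^\pi\mid s]$. If $N<r$, then $\theta=H$ and $X_\theta^\pi=0$ for every $\pi$. If $N=r$, then $\sum_\pi X_\theta^\pi\le2\sqrt r$ by (3) and (7). Therefore
$$\sum_\pi z_\emptyset^{s,\pi}\le2\sqrt r\,\Pr[N=r\mid s].$$
Averaging over $s$ and applying (5) proves the claim. □

**Claim 3.** *Even if every draw is charged its full cost, $\mathbb E[\mathrm{cost}]<(40B/\lambda)\,\mathbb E[N]$.*

*Proof.* By (1) and (2), the conditional expected cost of slot $t$ is $\sum_ip_ic_i\le2Bb_t/H$. Summing the update rule for $b$ gives
$$\eta\sum_{t<\theta}b_t=b_0+4N-b_\theta<4\sqrt r+4N.$$
Hence $\mathbb E[\text{cost}]<(2B/\lambda)(4\sqrt r+4\,\mathbb E[N])$. By Claim 2, $\mathbb E[N]\ge\sqrt r/4$, so $4\sqrt r\le16\,\mathbb E[N]$. □

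*Proof of Lemma 4.* We remove the randomness by the method of conditional expectations. A *state* consists of the current slot and a record of each earlier success: its slot, its variable, and whether a statement was appended. A state determines $J$, $\sigma$ and $b$. There are $n^{O(r)}$ states, and no run visits one twice. We may therefore make the random choices of Steps 1 and 2 in advance, independently for each state.

By Claim 3, $\mathbb E[(40B/\lambda)N-\text{cost}]>0$. Fix the choices one state at a time, keeping this expectation positive. Each required expectation can be computed exactly by backward induction over the states, separately for each example. The result is a deterministic round with $\mathbb E[N]>0$ and price less than $40B/\lambda$.

Do this for every power of two $B$ in $[1,2\sum_ic_i]$ for which the program is feasible, and keep the round of least price. By Claim 1, one of these budgets lies in $[\operatorname{med}(h),2\operatorname{med}(h))$. All the computations take time polynomial in $L$ and the size of the program. □

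*Proof of Theorem 1.* Use Lemma 4 while at least $r$ ones are missing, and single tests of least price after that. Every round tests a new variable, so at most $mn$ rounds have to be constructed.

Apply Lemma 2 with $\beta_j=80/\lambda$ for $j\ge r$ and $\beta_j=80/\lambda+2$ for $j<r$. For every $k'\le k$, we obtain an approximation for $k'$-search with factor
$$\alpha=160k/\lambda+4(r-1).$$
Lemma 1 gives the factor $2\alpha+1\le320k/\lambda+8r$ for Sample-BFE.

For (a), take $\lambda=\max\{1,\lfloor\log_{256}k\rfloor\}$, so that $r=O(\sqrt k)$. For (b), take $\lambda=\lceil320/\varepsilon\rceil$. □

## 4 Hardness of o(k) approximation when k is part of the input

We use two known results.

The first is that *Multicolored Clique* is W[1]-hard with parameter $d$ [4]. The input is a graph whose vertices are partitioned into $V_1,\dots,V_d$. The question is whether some clique has one vertex in each part.

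The second is the construction of almost independent sample spaces [2, 10]. Given $\nu$, $D$ and $\delta$, one can deterministically compute, in time $\mathrm{poly}(\nu,2^D,1/\delta)$, a list of strings in $\{0,1\}^\nu$ on which every set of at most $D$ coordinates is within statistical distance $\delta$ of uniform.

Parameterized reductions have been used before to prove hardness of learning decision trees, notably by Koch, Strassle and Tan [9]. In our setting the function is a known threshold function, so the hard instance must be encoded entirely in the sample.

**Theorem 2.** *Assume $\mathrm{FPT}\ne\mathrm{W}[1]$. Let $\alpha$ and $F$ be computable functions with $\liminf_{k\to\infty}\alpha(k)/k=0$. No deterministic algorithm for Sample-BFE of $k$-of-$n$ formulas runs in time $F(k)L^{O(1)}$ and achieves factor $\alpha(k)$ with respect to ADAPT for all sufficiently large $k$. This holds even for unit costs and equally weighted positive examples.*

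*Proof.* Take an instance of Multicolored Clique with $d\ge3$. Find a sufficiently large $k$ with $\alpha(k)<k/(1024d^2)$. Let $q$ be the least power of two with $q\ge256k^2$, and let $M=kq/256$. These numbers are computable from $d$. Write $[q]=\{1,\dots,q\}$.

**Construction.** An assignment is generated from hidden *symbols* with values in $[q]$. Each vertex $v$ has a *lock* $A_v$ and a *code* $C_v$. Each $u\in[q]^d$ and each pair $i<j$ of parts have two *passwords* $P^1_{u,ij}$ and $P^2_{u,ij}$. Let $P_u$ be the list of all $d(d-1)$ passwords belonging to $u$.

The Boolean variables are the truth values of the following conditions, for all choices of the indices and constants.

1. $A_v=a$.
2. $A_v=a$ and $C_v=\gamma$.
3. $A_v=a$, $A_w=a'$, $C_v=u_i$, $C_w=u_j$ and $P^e_{u,ij}=p$. Here $vw$ is an edge with $v\in V_i$, $w\in V_j$ and $i<j$, and $e\in\{1,2\}$.
4. $P_u=\mathbf p$, where $\mathbf p\in[q]^{d(d-1)}$. Each of these variables has $k$ copies.

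Because of type 4, we have $n\ge2k$, and every setting of the symbols produces a positive example. We specify the sample below.

**If there is a clique.** Let its vertices be $v_1,\dots,v_d$, with $v_i\in V_i$. Determine their locks and then their codes, using at most $2dq$ tests of types 1 and 2. Put $u=(C_{v_1},\dots,C_{v_d})$. Determine $P_u$ with at most $d(d-1)q$ tests of type 3 on the clique edges. Then test the $k$ matching variables of type 4. For every setting of the symbols, this finds $k$ ones within $(d^2+d)q+k\le2d^2q$ tests.

**If there is no clique.** For now, let the symbols be independent and uniform. We show that any strategy makes more than $M$ tests with probability at least $3/4$.

Simulate the strategy for at most $M$ tests, as follows. Answer 0 to every test of type 4. For any other test, check its equalities from left to right, stopping at the first that fails. Call each such check a *probe*. There are at most $5M$ probes. A symbol is *discovered* when a probe of it succeeds, and a vertex is *open* once its lock is discovered. Given the transcript of the probes, the symbols are independent, and each undiscovered symbol is uniform on its untried values.

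Consider a probe of an undiscovered symbol that has been probed fewer than $q/2$ times. It succeeds with conditional probability at most $2/q$, so such probes discover at most $10M/q$ symbols in expectation. At most $10M/q$ symbols are probed $q/2$ or more times. The expected number of discovered symbols is therefore at most $20M/q<k/12$. By Markov's inequality, $k$ or more are discovered with probability at most $1/12$.

When a vertex becomes open, its code has not been probed. So the probability that two of the first $k$ open vertices have the same code is at most $k^2/q\le1/256$.

Suppose that neither of these events occurs. Then fewer than $k$ symbols are discovered, and the open vertices have distinct codes. It follows that the transcript has two properties.

(i) *Fewer than $k$ distinct variables are answered 1.* Map each such variable to the last symbol in its condition, which has been discovered. This map is injective. That is clear for types 1 and 2. For type 3, the password determines $u,i,j,e$. The codes $u_i,u_j$ then determine the open vertices $v,w$, and the remaining constants must equal the true values of their symbols.

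(ii) *For every $u$, there is a pair $i<j$ for which neither $P^1_{u,ij}$ nor $P^2_{u,ij}$ is probed.* Otherwise, for each $i<j$, an edge joins an open vertex of $V_i$ with code $u_i$ to an open vertex of $V_j$ with code $u_j$. Each code belongs to at most one open vertex, so these edges form a multicolored clique.

Now condition only on a transcript that satisfies (i) and (ii). Every type 4 test in the simulation involves two unprobed symbols, so its true value is 1 with probability at most $q^{-2}$. Some simulated answer is thus wrong with probability at most $M/q^2\le1/256$.

Altogether, with probability at least $1-1/12-2/256>3/4$, the simulation agrees with the real run and sees fewer than $k$ ones. The input is positive, so the strategy then makes more than $M$ tests.

**The sample.** Encode each symbol by $\log_2q$ bits. Each variable depends on at most $d^2$ symbols. The event that a given strategy makes more than $M$ tests is a disjoint union of at most $2^M$ events, one for each internal node at depth $M$. Each of them depends on at most $D=Md^2\log_2q$ bits.

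Take the almost independent sample space with this $D$ and with $\delta=2^{-M}/4$. Create one example of weight 1 from each of its strings. If there is no clique, then every strategy makes more than $M$ tests on at least half of these examples.

We conclude that $\mathrm{ADAPT}\le2d^2q$ if there is a clique, and $\mathrm{ADAPT}\ge kq/512$ if there is none. Since $\alpha(k)\cdot2d^2q<kq/512$, the average cost of an $\alpha(k)$-approximate strategy distinguishes the two cases. Building the instance and running the supposed algorithm take time bounded by a computable function of $d$ times a fixed polynomial in the size of the graph. This would imply FPT = W[1]. □

A $k$-of-$n$ formula is a linear threshold formula. Taking $\alpha$ to be constant therefore answers the question of [7].

**Corollary 2.** *Unless $\mathrm{FPT}=\mathrm{W}[1]$, Sample-BFE for linear threshold formulas has no deterministic polynomial-time constant-factor approximation with respect to ADAPT.*

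## 5 Open Problems

Assuming FPT ≠ W[1], Theorems 1 and 2 determine which computable factors $\alpha(k)$ a single deterministic polynomial-time algorithm can achieve for all large $k$. They are exactly those with $\alpha(k)=\Omega(k)$. Theorem 2 does not apply when the exponent of the running time may depend on $k$, and we do not know whether $O(k/\log k)$ is optimal in that setting. Is there an absolute constant factor that can be achieved in polynomial time for each fixed $k$?

A second question concerns Theorem 1(b), where the exponent of the running time is exponential in $1/\varepsilon$. Can it be made polynomial in $1/\varepsilon$?
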